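# SHARP DIMENSION THRESHOLDS FOR THE UNCORRELATED WEIGHTS BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chatterjee and Bose (2000) studied the Uncorrelated Weights Bootstrap (UBS) in linear regression when $p^2/n\to0$, under conditions on the mixed moments of the weights up to order four. We determine how far this growth condition can be relaxed. We take $p/n\to0$, nonrandom well conditioned designs with leverages $O(p/n)$, and independent errors with variances bounded below and bounded fourth moments. The variance estimate of a nonrandom contrast is consistent for all such models and all UBS weights if and only if $p=o(n^{5/6})$. For the bootstrap distribution, when the squared weights are also asymptotically uncorrelated, the threshold is $n^{7/8}$. The lower bounds use weights that are at least $1/2$ and share their mixed moments up to order four with i.i.d. uniform weights. With conditions up to order $2k$, the exponents become $1-1/\{k(2k-1)\}$ and $1-1/(2k^2)$. Thus no finite order gives the range $p=o(n)$, which exchangeable UBS weights attain.

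*Key words and phrases:* Dimension asymptotics, exchangeability, generalised bootstrap, many parameter regression, moment matching, variance estimation.

## 1. Introduction

Many resampling methods for regression repeat the least squares fit with random weights on the observations. The general theory of such methods usually assumes exchangeable weights, as in Praestgaard and Wellner (1993). Chatterjee and Bose (2000), hereafter CB, observed that variance estimation can proceed from a short list of mixed moments instead. They called the resulting class the *Uncorrelated Weights Bootstrap*, and gave a representation of its variance estimate when the dimension $p$ and the sample size $n$ satisfy $p^2/n\to0$. In this paper we find the largest dimension that such a list of moments can support.

The bootstrap with many regression parameters goes back to Bickel and Freedman (1983). For random regressors, distributional consistency was proved by Mammen (1993) for the paired and wild bootstraps, and by Chatterjee and Bose (2002) for generalised bootstraps. Chatterjee and Bose (2005) treat estimating equations with exchangeable weights, and their variance representation is for a scalar parameter. When $p/n$ has a positive limit, El Karoui and Purdom (2018) show that the paired bootstrap overestimates the variance, and Cattaneo, Jansson and Newey (2018) show that the usual sandwich estimates are inconsistent in general.

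These results suggest that trouble begins when $p$ is proportional to $n$. For the UBS class with nonrandom regressors, we show that it begins exactly at $n^{5/6}$ for the variance and exactly at $n^{7/8}$ for the distribution.

It is known that a bootstrap variance can fail while the bootstrap distribution succeeds (Ghosh, Parr, Singh and Babu (1984)). In regression, Liang and Ma (2026) give resampling laws that are close to the truth in Wasserstein distance of order four and have divergent bootstrap variance. Their examples rest on nearly singular resampled designs. In ours every weight is at least $1/2$, so the resampled design is never nearly singular, and the errors may be i.i.d. normal.

We work with the model
$$y_i=\mathbf x_i^T\beta+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $\mathbf x_i\in\mathbb R^p$ are nonrandom and form the rows of $\mathbf X$. All quantities may depend on $n$. Throughout,
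$$h=p/n\to0,$$
and statements are for large $n$. The letters $c$ and $C$ denote positive constants free of $n$, which may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$.

Let $m_0$ be an integer between $[n/3]$ and $n$. The design conditions are
$$\max_i\|\mathbf x_i\|^2\le Cp,\qquad \lambda_{\min}(\mathbf X^T\mathbf X)\ge cn,\tag{1.2}$$
$$\sum_{i\in\mathcal I}\mathbf x_i\mathbf x_i^T\ge c\,\mathbf X^T\mathbf X\quad\text{for every index set }\mathcal I\text{ with }|\mathcal I|\ge m_0.\tag{1.3}$$
Condition (1.17) of CB amounts to (1.3) with $cn\mathbf I$ on the right. Under (1.2) the two agree if $m_0=n$ or if $\lambda_{\max}(\mathbf X^T\mathbf X)=O(n)$, and (1.3) is the form used in the proof of their Lemma 5.1. Our examples satisfy both forms.

Write $\tau_i^2=Ee_i^2$. The error conditions of CB are that, for distinct indices,
$$Ee_i^4\le C,\quad Ee_ie_j=0,\quad |Ee_i^2e_je_r|\le C/n,\quad |Ee_ie_je_re_s|\le C/n^2.\tag{1.4}$$

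**Model A.** (Uncorrelated errors) Conditions (1.1)–(1.4) hold.

**Model B.** (Independent errors) Model A holds, and the errors are independent with mean zero and $\tau_i^2\ge c$.

We bound the remainder in the representation under Model A. Consistency also needs a law of large numbers for the $e_i^2$, so we state it under Model B. The random regressor model of CB is not treated here.

## 2. The Resampling Scheme

Let $w_1,\dots,w_n$ be nonnegative weights, independent of the data, and put $Z_i=w_i-1$. We write $\mathrm P_B$ and $\mathrm E_B$ for probability and expectation over the weights. Let $\mathcal W$ be the event that at least $m_0$ weights exceed a fixed constant $\omega>0$.

Fix an integer $k\ge2$. We say that the weights are UBS($2k$) if
$$\mathrm E_Bw_i=1,\qquad \mathrm E_BZ_i^2=\sigma_n^2\to\sigma^2\in(0,\infty),\qquad cn\le\sum_iw_i\le Cn\ \text{ a.s.},\tag{2.1}$$
$$\eta_n:=1-\mathrm P_B(\mathcal W)\to0,\tag{2.2}$$
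and if, for each $r\le2k$, the moment $\mathrm E_BZ_{i_1}\cdots Z_{i_r}$ depends only on the pattern of ties among the indices and satisfies
$$|\mathrm E_BZ_{i_1}\cdots Z_{i_r}|\le C\min(1,n^{[r/2]-b}),\tag{2.3}$$
where $b$ is the number of distinct indices.

For $k=2$, (2.3) is precisely the list (2.5)–(2.7) of CB. They require $\eta_n=O(p^2/n)$, which gives (2.2) in their range of $p$. So UBS(4) is their class, with (2.2) retained as the dimension grows. Note that $\eta_n=0$ for weights that always exceed $\omega$.

Let $\mathbf W=\mathrm{diag}(w_i)$ and let $\hat\beta$ be the least squares estimate. Following CB, take $\hat\beta_B=(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf W\mathbf y$ on $\mathcal W$ and $\hat\beta_B=\hat\beta$ otherwise. The estimate of $\mathrm V_n=E(\hat\beta-\beta)(\hat\beta-\beta)^T$ is
$$\mathrm V_{UBS}=\sigma_n^{-2}\mathrm E_B(\hat\beta_B-\hat\beta)(\hat\beta_B-\hat\beta)^T.$$
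For a nonrandom unit vector $\xi$, the coefficient vectors of the two fitted contrasts are
$$\ell=\mathbf X(\mathbf X^T\mathbf X)^{-1}\xi,\qquad \ell(w)=\mathbf W\mathbf X(\mathbf X^T\mathbf W\mathbf X)^{-1}\xi .$$
Then $\xi^T\mathrm V_n\xi=\sum\ell_i^2\tau_i^2$, and we define the relative remainder $R_n$ by
$$\xi^T(\mathrm V_{UBS}-\mathrm V_n)\xi=\sum_i\ell_i^2(e_i^2-\tau_i^2)+\|\ell\|^2R_n.\tag{2.4}$$
When $\|\ell\|^2\asymp1/n$, Theorem 3.1 of CB states that $R_n=O_P(p^2/n)$.

We call a scheme *variance consistent* if $\xi^T\mathrm V_{UBS}\xi/\xi^T\mathrm V_n\xi\to1$ in probability. We call it *distribution consistent* if
$$\sup_x\big|\mathrm P_B\{\sigma_n^{-1}\xi^T(\hat\beta_B-\hat\beta)\le x\}-P\{\xi^T(\hat\beta-\beta)\le x\}\big|\to0\quad\text{in probability}.$$
For the latter we add, as in Chatterjee and Bose (2005), the condition
$$\sigma_n^{-4}\mathrm E_BZ_1^2Z_2^2\to1.\tag{2.5}$$

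## 3. Main Results

Let
$$\delta_n=n^{1/(2k)}h^{k-1/2},\qquad \gamma_n=n^{1/(2k)}h^{k}.$$
For the class of CB these are $\delta_n=p^{3/2}/n^{5/4}$ and $\gamma_n=p^2/n^{7/4}$.

**Theorem 3.1.** *Under Model A with UBS($2k$) weights, for every nonrandom unit vector $\xi$,*
$$E|R_n|\le C(h+\delta_n+\eta_n^{1/2}).$$

Our main result is that the term $\delta_n$ cannot be reduced. Call the weights *uniform to order $2k$* if $w_i\ge1/2$ and $\sum w_i\le Cn$ almost surely, and all their mixed moments of order at most $2k$ equal those of i.i.d. $Uniform(1/2,3/2)$ variables. Such weights are UBS($2k$) for every $m_0$, with $\omega=1/4$ and $\eta_n=0$, and they satisfy (2.5). The i.i.d. uniform scheme is the one that CB recommend from their simulations.

**Theorem 3.2.** *Suppose $h\to0$ and $\delta_n/h\ge n^{c_0}$ for some $c_0>0$. There are designs, unit vectors $\xi$, and weights uniform to order $2k$ with the following properties.*

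(a) *The designs satisfy (1.2), $\lambda_{\max}(\mathbf X^T\mathbf X)\le15n$, and (1.3) for every $m_0\ge[n/3]$.*

(b) *If the errors are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment, then $P(R_n\ge c\,\delta_n)\to1$.*

Thus, over UBS(4) weights with $\eta_n=0$, the worst remainder has exact order $p^{3/2}/n^{5/4}$ whenever $n^{1/2+c}\le p=o(n)$.

**Corollary 3.1.** *Fix a sequence $p=o(n)$. Variance consistency holds for every instance of Model B, all UBS($2k$) weights and all nonrandom unit vectors $\xi$ if and only if*
$$p=o\big(n^{1-1/\{k(2k-1)\}}\big).$$

The distribution has a different threshold.

**Theorem 3.3.** *Fix a sequence $p=o(n)$.*

(i) *If $p=o(n^{1-1/(2k^2)})$, then under Model B all UBS($2k$) weights satisfying (2.5) are distribution consistent, for all nonrandom unit vectors $\xi$.*

(ii) *Otherwise distribution consistency fails for some instance of Model B with $m_0=n$ and standard normal errors, some $\xi$, and some weights uniform to order $2k$.*

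The first few thresholds are as follows.

| Order $2k$ | Variance | Distribution |
|---|---|---|
| 4 | $n^{5/6}$ | $n^{7/8}$ |
| 6 | $n^{14/15}$ | $n^{17/18}$ |
| 8 | $n^{27/28}$ | $n^{31/32}$ |

If $p$ grows faster than the first threshold and more slowly than the second, the scheme of Theorem 3.2 is distribution consistent while its variance ratio tends to infinity in probability.

The weights in our examples are arranged to suit the design. The next result shows that exchangeability removes the obstruction.

**Proposition 3.1.** *Suppose the weights are exchangeable and UBS(4), and $h\to0$. Under Model A, $E|R_n|\le C(h+\eta_n^{1/2})$. Under Model B the scheme is variance consistent, and it is distribution consistent if (2.5) holds.*

A uniform random permutation of UBS($2k$) weights makes them exchangeable and preserves (2.1)–(2.3). It changes no moment of order $2k$ or less, yet it extends the guaranteed range to $p=o(n)$.

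## 4. The Example

The idea is as follows. Let $m$ be about $n/p$. Moments of order $2k$ allow a group of $m$ weights to be raised together with probability of order $m^{-k}$. On an event this rare, they also allow one weight, placed at random among about $n$ positions, to be of order $L=(nm^k)^{1/(2k)}$. We use a tree to carry the influence on the contrast from that group to the single heavy observation. The event then adds about $m^{-k}L\asymp\delta_n$ to the variance ratio. The main difficulty is to conceal this event from all the mixed moments exactly.

**The parameters.** Let $m=\lceil n/p\rceil$. We use $J$ trees, with $J=1$ for Theorem 3.2 and $J=m^k$ for Theorem 3.3. In both cases we shall verify that
$$Jm^k\le n^{1-c}.\tag{4.1}$$
Put
$$N_0=\frac n{18J},\qquad L_0=N_0^{1/(2k)}m^{1/2},\qquad s=[L_0/(\log n)^2].$$
Let $T$ be the largest integer with $N:=2^{T-1}s\le N_0$. Put $D=1440$ and $L=DT^2s$. By (4.1), $n^cm\le L_0\le N_0^{1/2}$. Hence
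$$T\asymp\log n,\quad s\ge m,\quad N\asymp n/J,\quad L^{2k}\asymp Nm^k,\quad mT^9/L\to0.\tag{4.2}$$

**The design.** Take $J$ complete binary trees, each with its root at level $1$ and its leaves at level $T$. There are fewer than $2JN/s\le n/m\le p$ nodes, so each node $x$ can be given its own coordinate vector $\mathbf f_x\in\mathbb R^p$. The rows of $\mathbf X$ are of three kinds.

1. For each edge from a node $x$ at level $t$ to a child $x'$, there are $m$ *edge rows* equal to
$$(n/m)^{1/2}\Big(\mathbf f_{x'}-\frac t{t+1}\mathbf f_x\Big).$$
We say that this edge has depth $t$.
2. For each leaf $x$, there are $s$ *leaf rows* equal to $(n/s)^{1/2}\mathbf f_x$. Each tree has $N$ leaf rows.
3. The remaining rows are *background rows*. The first two kinds number at most $3JN\le n/6$.

Edge and leaf rows have squared norm at most $2p$. Their Gram matrix is at most $6n\mathbf I$, since each node meets at most three edges and a leaf meets one.

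For Theorem 3.3, the background rows run cyclically through the $p$ coordinate vectors, multiplied by $p^{1/2}$. Their Gram matrix is diagonal and lies between $(n/2)\mathbf I$ and $2n\mathbf I$. For Theorem 3.2 we use the following background instead.

**Lemma 4.1.** *If $n^{1/2}\le p=o(n)$, the background rows can be chosen with squared norms at most $2p$ and Gram matrix at most $9n\mathbf I$, so that any $n/7$ or more of them have Gram matrix at least $cn\mathbf I$.*

With either background, (1.2) holds and $\mathbf X^T\mathbf X\le15n\mathbf I$. Let $\xi$ be $J^{-1/2}$ times the sum of the coordinate vectors of the roots. Then $\|\ell\|^2\asymp1/n$.

**The weights.** Each leaf row $i$ determines a path from the root to its leaf. We say that a tree is *activated at $i$* if $w_i=L$, the rows of the edge of depth $t$ on this path have weight $Dt^4$ for every $t<T$, and all other rows of the tree have weights in $[1/2,3/2]$.

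**Lemma 4.2.** *Suppose all weights are positive, the background weights lie in $[1/2,3/2]$, and some tree is activated at $i$. Then $n\ell_i(w)^2\ge L/(4DJ)$. If $J=1$, then also $n\sum_{j\ne i}\ell_j(w)^2\le8T^4$.*

Let $\mu$ be the law of i.i.d. $Uniform(1/2,3/2)$ weights on the rows of one tree. Let $\nu$ be the law obtained by drawing from $\mu$, choosing a leaf row $i$ uniformly, and overwriting $w_i$ and the weights on its path so as to activate the tree at $i$.

**Lemma 4.3.** *There is a constant $\epsilon\in(0,1)$ such that, with $\rho=\epsilon m^{-k}$, some probability law $Q_0$ on the support of $\mu$ makes*
$$Q=\rho\nu+(1-\rho)Q_0$$
*agree with $\mu$ on every polynomial of degree at most $2k$.*

We draw the weights of the $J$ trees independently from $Q$, and the background weights independently from $Uniform(1/2,3/2)$. Activation adds at most $DmT^5+L\le CL$ to the total weight of a tree, and $JL\le Cn$. So these weights are uniform to order $2k$.

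## 5. Proofs

Let $\mathbf P=\mathbf X(\mathbf X^T\mathbf X)^{-1/2}$, with rows $\mathbf p_i^T$, and let $\mathbf A_i=\mathbf p_i\mathbf p_i^T$. Put $u=(\mathbf X^T\mathbf X)^{-1/2}\xi/\|\ell\|$ and $a=\mathbf Pu=\ell/\|\ell\|$. These are unit vectors, and by (1.2),
$$\sum_i\mathbf A_i=\mathbf I,\qquad a_i^2\le\|\mathbf p_i\|^2\le Ch .$$
Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Write
$$\mathbf Z=\mathbf W-\mathbf I,\qquad \Delta_r=\sum_iZ_i^r\mathbf A_i,\qquad \Delta=\Delta_1,\qquad \mathbf U=\mathbf P^T\mathbf W\mathbf P=\mathbf I+\Delta .$$
On $\mathcal W$, (1.3) gives $\mathbf U\ge c\mathbf I$. Hence, on $\mathcal W$ and for every vector $g$,
$$\sum_iw_i(\mathbf p_i^T\mathbf U^{-1}g)^2=g^T\mathbf U^{-1}g\le C\|g\|^2,\qquad \|\mathbf W\mathbf P\mathbf U^{-1}g\|^2\le Cw_{\max}\|g\|^2,\tag{5.1}$$
where $w_{\max}=\max_iw_i$. On $\mathcal W$ define
$$v=\ell(w)/\|\ell\|=\mathbf W\mathbf P\mathbf U^{-1}u,\qquad d=v-\mathbf Wa=-\mathbf W\mathbf P\mathbf U^{-1}\Delta u,$$
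and put $d=0$ off $\mathcal W$. Then
$$\xi^T(\hat\beta_B-\hat\beta)=\|\ell\|\,(\mathbf Za+d)^T\mathbf e\,I_{\mathcal W}.\tag{5.2}$$

The next three lemmas assume Model A and UBS($2k$) weights. The first uses two devices from noncommutative moment inequalities: inversion over partitions, and factorisation through tensor products. See Pisier (2000) and Buchholz (2001).

**Lemma 5.1.** *We have $\mathrm E_B\|\Delta^ju\|^2\le Ch^j$ for $1\le j\le k$, and $\mathrm E_B\|\mathbf W\mathbf P\Delta^ju\|^2\le Ch^j$ for $1\le j\le k-1$.*

**Proof of Lemma 5.1.** We show that, for positive integers with $r=r_1+\dots+r_q\le2k$,
$$\|\mathrm E_B\Delta_{r_1}\cdots\Delta_{r_q}\|\le Ch^{q-r/2}.\tag{5.3}$$
The moment $\mathrm E_BZ_{i_1}^{r_1}\cdots Z_{i_q}^{r_q}$ is a function $f(\pi)$ of the partition $\pi$ of $\{1,\dots,q\}$ given by the ties. Define $g$ recursively by $f(\pi)=\sum g(\pi')$, where the sum is over all refinements $\pi'$ of $\pi$, including $\pi$ itself. Let $|\pi|$ be the number of blocks. Refinement cannot lower this number, so (2.3) gives
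$$|g(\pi)|\le C\min(1,n^{r/2-|\pi|}).$$
The expectation in (5.3) equals $\sum_\pi g(\pi)\mathbf S_\pi$, where $\mathbf S_\pi$ is the sum of $\mathbf A_{i_1}\cdots\mathbf A_{i_q}$ over all index tuples that are constant on the blocks of $\pi$.

To bound $\mathbf S_\pi$, give each block of size at least two its own copy of $\mathbb R^n$, with coordinate vectors $\mathbf f_i$. Read the positions from right to left and apply the following maps.

- At a singleton, apply $\sum_i\mathbf A_i=\mathbf I$.
- At the first position met of a larger block, apply $x\mapsto\sum_i\mathbf A_ix\otimes\mathbf f_i$. Its norm is $\|\sum\mathbf A_i^2\|^{1/2}\le(Ch)^{1/2}$.
- At an interior position of that block, apply $\sum_i\mathbf A_i\otimes\mathbf f_i\mathbf f_i^T$, of norm at most $Ch$.
- At its last position, apply the adjoint of the map used at its first position.

Each map acts as the identity on the copies belonging to other blocks. The composition is $\mathbf S_\pi$, so $\|\mathbf S_\pi\|\le Ch^{q-|\pi|}$. Since $1/n\le h\le1$, we have $h^{q-|\pi|}\min(1,n^{r/2-|\pi|})\le h^{q-r/2}$, and (5.3) follows.

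For the first assertion, apply (5.3) to $\Delta^{2j}$. For the second, use $\mathbf P^T\mathbf W^2\mathbf P\le2\mathbf I+2\Delta_2$ and apply (5.3) also to $\Delta^j\Delta_2\Delta^j$. ∎

**Lemma 5.2.** *We have $\mathrm E_B\|d\|^2\le C(h+\delta_n)$ and $\|d\|^2=O_P(h+\gamma_n)$. Moreover, for $t>0$,*
$$\mathrm E_B\big[\|d\|^2I\{w_{\max}>t\}\big]\le C\{nt^{1-2k}+(nt^{-2k})^{1/2}\}.\tag{5.4}$$

**Proof of Lemma 5.2.** Insert the identity $\mathbf U^{-1}=\sum_{j=0}^{k-1}(-\Delta)^j+\mathbf U^{-1}(-\Delta)^k$ into $v$. By (5.1),
$$\|d\|^2\le C\sum_{j=1}^{k-1}\|\mathbf W\mathbf P\Delta^ju\|^2+Cw_{\max}\|\Delta^ku\|^2.\tag{5.5}$$
Since $\mathrm E_Bw_{\max}^{2k}\le Cn$, Lemma 5.1 gives the bound in probability.

Next, (5.1) gives $\|d\|^2\le Cw_{\max}+2\|\mathbf Wa\|^2$. We have $\mathrm E_B[w_{\max}I\{w_{\max}>t\}]\le Cnt^{1-2k}$ and $\mathrm P_B(w_{\max}>t)\le Cnt^{-2k}$. Also $\mathrm E_B\|\mathbf Wa\|^4\le C$ by Jensen's inequality. The Cauchy–Schwarz inequality now gives (5.4).

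Take $t=n^{1/(2k)}h^{-1/2}$. By (5.5), the event $\{w_{\max}\le t\}$ contributes at most $C(h+th^k)=C(h+\delta_n)$ to $\mathrm E_B\|d\|^2$. By (5.4), its complement contributes at most $C(\delta_n+h^{k/2})$. ∎

**Lemma 5.3.** *Let $G\subset\mathcal W$ be an event determined by the weights. Then*
$$E\Big|\sigma_n^{-2}\mathrm E_B\big[\{(\mathbf Za+d)^T\mathbf e\}^2I_G\big]-\sum_ia_i^2e_i^2\Big|\le C\big\{h+\mathrm P_B(G^c)^{1/2}+\mathrm E_B[\|d\|^2I_G]\big\}.$$

**Proof of Lemma 5.3.** Expand the integrand as
$$(a^T\mathbf Z\mathbf e)^2-(a^T\mathbf Z\mathbf e)^2I_{G^c}+(d^T\mathbf e)^2I_G+2(a^T\mathbf Z\mathbf e)(d^T\mathbf e)I_G .$$
With $c_{11}=\sigma_n^{-2}\mathrm E_BZ_1Z_2=O(1/n)$,
$$\sigma_n^{-2}\mathrm E_B(a^T\mathbf Z\mathbf e)^2=(1-c_{11})\sum_ia_i^2e_i^2+c_{11}(a^T\mathbf e)^2 .$$
This differs from $\sum a_i^2e_i^2$ by $O(1/n)$ in mean. The errors are uncorrelated, so the second and third terms have mean absolute values at most $C\mathrm E_B[\|\mathbf Za\|^2I_{G^c}]\le C\mathrm P_B(G^c)^{1/2}$ and $C\mathrm E_B[\|d\|^2I_G]$, respectively.

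The bootstrap expectation of the last term is $2\mathbf e^T\mathbf F\mathbf e$, where $F_{ij}=a_i\mathrm E_B[Z_id_jI_G]$. Sort the terms of a square by their number of distinct indices. For a symmetric matrix $\mathbf M$, (1.4) then gives
$$E\Big(\sum_{i\ne j}M_{ij}e_ie_j\Big)^2\le C\|\mathbf M\|_F^2+\frac Cn\sum_i\Big(\sum_j|M_{ij}|\Big)^2+\frac C{n^2}\Big(\sum_{i,j}|M_{ij}|\Big)^2\le C\|\mathbf M\|_F^2 .$$
Applying this to the symmetric part of $\mathbf F$, we get
$$E|\mathbf e^T\mathbf F\mathbf e|\le C\sum_i|F_{ii}|+C\|\mathbf F\|_F .$$
The covariance matrix of $(Z_i)$ has bounded norm, so $\sum_i(\mathrm E_BZ_iY)^2\le C\mathrm E_BY^2$ for any $Y$. Therefore $\|\mathbf F\|_F^2\le Ch\,\mathrm E_B[\|d\|^2I_G]$, and $\|\mathbf F\|_F$ has the required order.

For the diagonal, use $d=-\mathbf W\mathbf P\Delta u+\mathbf W\mathbf P\mathbf U^{-1}\Delta^2u$ on $\mathcal W$ to write
$$F_{ii}=-a_i\mathrm E_B[Z_iw_i\mathbf p_i^T\Delta u]+a_i\mathrm E_B[Z_iw_i\mathbf p_i^T\Delta u\,I_{G^c}]+a_i\mathrm E_B[Z_iw_i\mathbf p_i^T\mathbf U^{-1}\Delta^2u\,I_G].$$
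We sum the absolute values of each of the three terms over $i$.

Let $\alpha_1=\mathrm E_BZ_1^2w_1=O(1)$ and $\alpha_2=\mathrm E_BZ_1w_1Z_2=O(1/n)$. Since $\sum_j\mathbf A_j=\mathbf I$, the first term equals $-a_i^2\{(\alpha_1-\alpha_2)\|\mathbf p_i\|^2+\alpha_2\}$. So the first sum is $O(h)$.

By Hölder's inequality and Lemma 5.1, the second sum is at most
$$\mathrm E_B\big[\|\mathbf Za\|\,\|\mathbf W\mathbf P\Delta u\|I_{G^c}\big]\le Ch^{1/2}\mathrm P_B(G^c)^{1/4}\le C\{h+\mathrm P_B(G^c)^{1/2}\}.$$
By (5.1) and Lemma 5.1, the third sum is at most
$$C\,\mathrm E_B\Big[\Big(\sum_ia_i^2Z_i^2w_i\Big)^{1/2}\|\Delta^2u\|\Big]\le Ch.\qquad∎$$

**Proof of Theorem 3.1.** Combine (2.4), (5.2), Lemma 5.3 with $G=\mathcal W$, and Lemma 5.2. ∎

We turn to the example.

**Proof of Lemma 4.1.** Draw the background rows independently from $N(0,\mathbf I_p)$. With probability tending to one, all their squared norms are at most $2p$, by the exponential tail bound for $\chi_p^2$. The norm of an $n'\times p$ standard normal matrix exceeds $\sqrt{n'}+\sqrt p+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). So, with probability tending to one, the background matrix has norm at most $3\sqrt n$.

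Let $t=2^{-28}$. For a fixed unit vector $g$, the probability that $|\mathbf x_i^Tg|\le t$ for at least $n/14$ background rows is at most $2^nt^{n/14}=2^{-n}$. The unit sphere has a $(t/24)$-net with at most $(72/t)^p=e^{o(n)}$ points. Hence, with probability tending to one,
$$\Big\{\sum_{i\in\mathcal I}(\mathbf x_i^Tg)^2\Big\}^{1/2}\ge t\sqrt n/4$$
for every $g$ in the net and every set $\mathcal I$ of at least $n/7$ background rows. The norm bound extends this to all unit vectors, with $t\sqrt n/8$ on the right. Fix a realisation with all these properties. ∎

**Proof of Lemma 4.2.** Write $\mathbf f_1,\dots,\mathbf f_T$ for the coordinate vectors along the activated path, and let
$$z=\sqrt n\,\mathbf W\mathbf X(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf f_1 .$$
If $J=1$, then $z=\sqrt n\,\ell(w)$. If $J>1$, the background is diagonal, so $\mathbf X^T\mathbf W\mathbf X$ is block diagonal with a separate block for each tree. In both cases $\sqrt n\,\ell_i(w)=J^{-1/2}z_i$.

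By the Gauss–Markov theorem, $z$ minimises $\sum_jz_j^2/w_j$ subject to $n^{-1/2}\mathbf X^Tz=\mathbf f_1$. Consider the vector with entries $-(t+1)/\sqrt m$ on the rows of the path edge of depth $t$, the entry $T\sqrt s$ on row $i$, and zeros elsewhere. It satisfies the constraint, because
$$\sum_{t=1}^{T-1}\{t\mathbf f_t-(t+1)\mathbf f_{t+1}\}+T\mathbf f_T=\mathbf f_1 .$$
Therefore
$$\sum_j\frac{z_j^2}{w_j}\le\sum_{t\ge1}\frac{(t+1)^2}{Dt^4}+\frac{T^2s}L\le\frac8D.\tag{5.6}$$
When $J=1$, all weights other than $w_i$ are at most $DT^4$, which gives the second assertion.

Now let $\psi=\sum_{t=1}^T\mathbf f_t/t$, so that $\|\psi\|^2\le2$. This vector is orthogonal to the edge rows on the path and to all rows of the other trees. Every remaining row except $i$ has weight at most $3/2$, so
$$n^{-1}\sum_{j\ne i}w_j(\mathbf x_j^T\psi)^2\le\tfrac32\cdot15\cdot2=45 .$$
By the constraint, the Cauchy–Schwarz inequality and (5.6),
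$$1=\psi^T\mathbf f_1=\frac{z_i}{T\sqrt s}+n^{-1/2}\sum_{j\ne i}z_j\mathbf x_j^T\psi\le\frac{z_i}{T\sqrt s}+\Big(\frac{360}D\Big)^{1/2}=\frac{z_i}{T\sqrt s}+\frac12 .$$
Thus $z_i^2\ge T^2s/4=L/(4D)$. ∎

**Proof of Lemma 4.3.** We first cancel the moments that contain high powers of a leaf weight, using an explicit product density. We then remove what is left by duality. The duality step adapts an argument of O'Donnell and Zhao (2018) for laws on the discrete cube. Constants in this proof do not depend on $\epsilon$.

*Step 1: the coefficients of $\rho\nu$.* Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $Uniform(1/2,3/2)$. They satisfy $|\phi_j(x)|\le Cx^j$ for $x\ge1/2$ and $j\le2k$. The products $\Phi_\alpha(w)=\prod_j\phi_{\alpha_j}(w_j)$ with $|\alpha|=\sum_j\alpha_j\le2k$ form an orthonormal basis, in $L^2(\mu)$, of the polynomials of degree at most $2k$. By the *coefficients* of a measure we mean the integrals of $\Phi_\alpha$ for $1\le|\alpha|\le2k$.

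Let $\theta$ denote a multi-index supported on the edge rows of a path. Write $\theta\prec i$ if it is supported on the path of leaf row $i$. Let $t(\theta)$ be the largest depth in its support, with $t(0)=0$. Let $\Phi_\theta^*$ be the value of $\Phi_\theta$ when the rows of depth $t$ have weight $Dt^4$ for all $t$.

For a given $i$, at most $(1+mt)^j$ indices $\theta\prec i$ have $|\theta|\le j$ and $t(\theta)\le t$. Each of them satisfies $|\Phi^*_\theta|\le C(t+1)^{4j}$. With $M=mT^9$ we obtain, for $j\le2k$,
$$\sum_{\theta\prec i,\ |\theta|\le j,\ t(\theta)\le t}(\Phi_\theta^*)^2\le Cm^j(t+1)^{9j},\qquad \sum_{\theta\prec i,\ |\theta|\le j}|\Phi_\theta^*|\le CM^j.\tag{5.7}$$
Put $\kappa_j=\rho\phi_j(L)/N$. By (4.2),
$$|\kappa_j|\le C\epsilon L^{j-2k}.\tag{5.8}$$

Under $\nu$, the weights that are not overwritten are independent and uniform. So the only coefficients of $\rho\nu$ that can be nonzero are of the following types.

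- *Type $0$.* The integral of $\Phi_\theta$, for $\theta\ne0$, is $\rho2^{-t(\theta)}\Phi^*_\theta$.
- *Type $j$, for $1\le j\le2k$.* The integral of $\phi_j(w_i)\Phi_\theta$, for a leaf row $i$ with $\theta\prec i$ and $|\theta|\le2k-j$, is $\kappa_j\Phi_\theta^*$.

There are $2^t$ edges of depth $t$. By (5.7), the squares of the coefficients of type $0$ sum to at most
$$C\rho^2\sum_{t\ge1}4^{-t}\,2^t\,m^{2k}(t+1)^{18k}\le C\epsilon^2.\tag{5.9}$$
For $1\le j<k$, the squares of the coefficients of type $j$ sum to at most
$$CN\kappa_j^2M^{2k-j}\le C\epsilon^2T^{9k}(M/L^2)^{k-j}\le C\epsilon^2.\tag{5.10}$$
Here we used $N\asymp L^{2k}m^{-k}$ and $M/L^2\le1/L\le n^{-c}$.

*Step 2: cancelling the types $j\ge k$.* For each leaf row $i$, define
$$g_i(w)=\sum_{j=k}^{2k}\ \sum_{\theta\prec i,\ |\theta|\le2k-j}\kappa_j\Phi_\theta^*\,\phi_j(w_i)\Phi_\theta(w).$$
On the support of $\mu$, (5.7) and (5.8) give
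$$|g_i|\le C\epsilon\sum_{j=k}^{2k}(M/L)^{2k-j}\le C\epsilon .$$
Take $\epsilon$ so small that $|g_i|\le1/2$. Let $\nu'$ be the nonnegative measure with $\mu$-density
$$\frac12\prod_i(1-2g_i)=\frac12-\sum_ig_i+2\sum_{i<i'}g_ig_{i'}-\cdots.\tag{5.11}$$
Given the edge weights, the $g_i$ are independent with mean zero under $\mu$. So $\nu'$ has mass $1/2$.

The term $-\sum g_i$ cancels exactly the coefficients of $\rho\nu$ of types $j\ge k$. A product of three or more distinct $g_i$ expands into basis polynomials of degree at least $3k$, so it contributes to no coefficient. For the same reason, the term $2g_ig_{i'}$ contributes only to the coefficient of $\phi_k(w_i)\phi_k(w_{i'})$, and its contribution is
$$2\kappa_k^2\sum_{\theta\prec i,\ \theta\prec i',\ |\theta|\le k}(\Phi_\theta^*)^2 .$$
If the two paths share exactly $t$ edges, this is at most $C\kappa_k^2m^k(t+1)^{9k}$. At most $N^22^{-t}$ pairs share $t$ edges. So the squares of these new coefficients sum to at most
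$$CN^2\kappa_k^4m^{2k}\sum_{t\ge0}2^{-t}(t+1)^{18k}\le C\epsilon^4\,(Nm^k/L^{2k})^2\le C\epsilon^4.\tag{5.12}$$

*Step 3: removing the remaining coefficients.* For polynomials $f$ of degree at most $2k$, put
$$\Lambda(f)=\int\Big(f-\int f\,d\mu\Big)\,d(\rho\nu+\nu').$$
By (5.9), (5.10) and (5.12), $|\Lambda(f)|\le C\epsilon\|f\|_{L^2(\mu)}$.

Bourgain (1991) proved that polynomials of degree at most $r$ satisfy $\|f\|_2\le C_r\|f\|_1$ under the uniform law on any convex body, where $C_r$ depends only on $r$. Since $\mu$ is uniform on a cube, $|\Lambda(f)|\le C\epsilon\|f\|_{L^1(\mu)}$. By the Hahn–Banach theorem there is a function $g$ with $|g|\le C\epsilon$ such that $\Lambda(f)=\int fg\,d\mu$ for all these polynomials.

Take $\epsilon$ so small that also $|g|\le1/4$ and $\rho\le1/4$, and define
$$Q=\rho\nu+\nu'+(\tfrac12-\rho-g)\mu .$$
All three terms are nonnegative measures, and the last two live on the support of $\mu$. For $f$ of degree at most $2k$,
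$$\int f\,dQ=\Lambda(f)+(\rho+\tfrac12)\int f\,d\mu+(\tfrac12-\rho)\int f\,d\mu-\Lambda(f)=\int f\,d\mu .$$
Taking $f=1$ shows that $Q$ is a probability law. ∎

**Proof of Theorem 3.2.** Take $J=1$. Since $k\ge2$,
$$n^{c_0}\le\delta_n/h\le(nh^k)^{1/(2k)} .$$
This gives (4.1) and $p\ge n^{1/2}$. Use the background of Lemma 4.1. Any $[n/3]$ rows include at least $n/7$ background rows, so (a) holds.

Let $G$ be the event that the tree is not activated. Then $\mathrm P_B(G^c)=\rho\le h^2$. On $G$ we have $w_{\max}\le3/2$, so $\mathrm E_B[\|d\|^2I_G]\le Ch$ by (5.1) and Lemma 5.1. Lemma 5.3 now gives
$$R_n=12\,\mathrm E_B\big[\{(v-a)^T\mathbf e\}^2I_{G^c}\big]+O_P(h).$$
When the tree is activated at $i$, write $(v-a)^T\mathbf e=v_ie_i+\zeta^T\mathbf e$, where $\zeta$ depends only on the weights. Lemma 4.2 and $\|\ell\|^2\asymp1/n$ give $v_i^2\ge cL$ and $\|\zeta\|^2\le CT^4$. Each leaf row is activated with probability $\rho/N$. Using $(x+y)^2\ge x^2/2-y^2$, we get
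$$R_n\ge c\rho L\,\frac1N\sum_{\text{leaf rows }i}e_i^2-O_P(h+\rho T^4).$$
The average tends to one in probability. By (4.2), $\rho L\asymp n^{1/(2k)}m^{1/2-k}\asymp\delta_n$ and $\rho T^4=o(\delta_n)$. Also $h=o(\delta_n)$ by assumption. This proves (b). ∎

**Proof of Corollary 3.1.** The stated growth condition is $\delta_n\to0$. Under Model B, $\bar\tau^2:=\sum a_i^2\tau_i^2\asymp1$, and $\sum a_i^2e_i^2$ has variance at most $C\sum a_i^4\le Ch$. So the variance ratio is $1+R_n/\bar\tau^2+o_P(1)$, and sufficiency follows from Theorem 3.1.

If $\delta_n\ge c$ along a subsequence, then $\delta_n/h\ge cn^{1/\{k(2k-1)\}}$ along it. Theorem 3.2, applied along this subsequence, proves necessity. ∎

**Proof of Theorem 3.3.** The stated growth condition is $\gamma_n\to0$. Put
$$S=\frac{\xi^T(\hat\beta_B-\hat\beta)}{\sigma_n\bar\tau\|\ell\|}.$$

(i) By Lemma 5.2, $\|d\|\to0$ in probability, and hence $d^T\mathbf e\to0$ in probability. By (5.2) and (2.2),
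$$S=a^T\mathbf Z\mathbf e/(\sigma_n\bar\tau)+o_P(1).$$
We use the two-copy argument of Hoeffding (1952). Let $S'$ be computed from the same errors and an independent copy $(Z_i')$ of the centred weights. Computing means and variances from (2.3), (2.5) and $\sum a_i^4\le Ch$ gives
$$\sum_i\frac{a_i^2\tau_i^2Z_i^2}{\sigma_n^2\bar\tau^2}\to1,\qquad \sum_ia_i^2\tau_i^2Z_iZ_i'\to0$$
in probability. Also $\mathrm E_B\sum a_i^4Z_i^4\le Ch$. Lyapunov's theorem, applied conditionally on both sets of weights, shows that $(S,S')$ converges in law to $N(0,\mathbf I_2)$.

Consequently $\mathrm P_B(S\le x)$ has mean tending to the standard normal distribution function at $x$, and variance tending to zero. By monotonicity, the convergence in probability is uniform in $x$. Lyapunov's theorem also shows that $\xi^T(\hat\beta-\beta)/(\bar\tau\|\ell\|)=a^T\mathbf e/\bar\tau$ is asymptotically standard normal. This proves (i).

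(ii) Work along a subsequence on which $\gamma_n\ge c$, and take $J=m^k$. Then $Jm^k\le Cn^{1/k}$, so (4.1) holds. Use the diagonal background and standard normal errors.

At least one tree is activated with probability $1-(1-\epsilon/J)^J\ge1-e^{-\epsilon}$. On this event, Lemma 4.2 and (4.2) give
$$\max_iv_i^2\ge cL/J\asymp\gamma_n .$$
Since $\mathrm E_B\max_j(w_ja_j)^4\le Ch$ and $d=v-\mathbf Wa$, it follows that $\|d\|^2\ge c$ with probability bounded away from zero.

Given the weights, $S$ is centred normal with variance $\Gamma=12\|\mathbf Za+d\|^2$. As in (i), $12\|\mathbf Za\|^2\to1$ in probability. By (5.1),
$$|a^T\mathbf Zd|\le C\Big(\sum_ia_i^2Z_i^2w_i\Big)^{1/2}\|\Delta u\|=O_P(h^{1/2}).$$
Thus $\Gamma=1+12\|d\|^2+o_P(1)$, and
$$\limsup E\cos S=\limsup\mathrm E_Be^{-\Gamma/2}<e^{-1/2}.$$
Distribution consistency would make the unconditional law of $S$ converge to $N(0,1)$, which contradicts this inequality. ∎

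**Proof of Proposition 3.1.** It suffices to show that $\mathrm E_B\|d\|^2\le Ch$. Lemma 5.3 and the proofs of Corollary 3.1 and Theorem 3.3(i) then give all three assertions.

Let $G=\mathcal W\cap\{w_{\max}^2\le\epsilon n/h\}$, for a small constant $\epsilon$ chosen below. This event is invariant under permutations. By (5.4) with $k=2$, $\mathrm E_B[\|d\|^2I_{G^c}]=O(h)$ for each fixed $\epsilon$.

Let $K$ be a constant with $\sum w_i\le Kn$. Call an index *light* if its weight is at most $2K$, and *heavy* otherwise. At least $n/2$ indices are light. On $G$ put $z=\mathbf U^{-1}u$, so that
$$d_i=w_i\mathbf p_i^T(z-u),\qquad \|z-u\|\le C\|\Delta u\| .$$
By Lemma 5.1, the light indices contribute $O(h)$ to $\mathrm E_B[\|d\|^2I_G]$.

Let $\mathbf U_{ij}$ and $z_{ij}$ be the values of $\mathbf U$ and $z$ after $w_i$ and $w_j$ are interchanged. Pair each heavy index with every light index and use exchangeability. This gives
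$$\mathrm E_B\Big[I_G\sum_{i\text{ heavy}}d_i^2\Big]\le\frac2n\,\mathrm E_B\Big[I_G\sum_{j\text{ heavy}}w_j^2\sum_{i\text{ light}}\{\mathbf p_i^T(z_{ij}-u)\}^2\Big].\tag{5.13}$$

Take $j$ heavy and $i$ light. By (1.3), $\mathbf U_j:=\mathbf U-w_j\mathbf A_j\ge(c-Ch)\mathbf I$ on $\mathcal W$. Moreover
$$\mathbf U_{ij}=\mathbf U_j+(w_j-w_i)\mathbf A_i+w_i\mathbf A_j,$$
where both coefficients are nonnegative. Two applications of the Sherman–Morrison formula show that $|\mathbf p_i^T\mathbf U_{ij}^{-1}\mathbf p_j|\le|\mathbf p_i^T\mathbf U_j^{-1}\mathbf p_j|$. Since $z_{ij}-z=-(w_j-w_i)\mathbf U_{ij}^{-1}(\mathbf A_i-\mathbf A_j)z$, we obtain
$$|\mathbf p_i^T(z_{ij}-z)|\le Chw_j|\mathbf p_i^Tz|+|\mathbf p_i^T\mathbf U_j^{-1}\mathbf p_j|\,|v_j| .$$
Square and sum over $i$, using $\sum_i\mathbf A_i=\mathbf I$. The right side of (5.13) is then at most
$$\frac Cn\,\mathrm E_B\Big[I_G\sum_j\big(w_j^2\|\Delta u\|^2+h^2w_j^4+hw_j^2v_j^2\big)\Big].$$
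The first term is $O(h)$, by the Cauchy–Schwarz inequality, the bound $\|\Delta u\|^2\le\|\Delta^2u\|$, and Lemma 5.1. The second is $O(h^2)$. Since $v_j^2\le2w_j^2a_j^2+2d_j^2$, the third is at most $Ch/n+C\epsilon\,\mathrm E_B[\|d\|^2I_G]$. Altogether,
$$\mathrm E_B[\|d\|^2I_G]\le Ch+C\epsilon\,\mathrm E_B[\|d\|^2I_G],$$
with $C$ free of $\epsilon$. The left side is finite, so choosing $C\epsilon\le1/2$ completes the proof. ∎
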